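\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\large{\bf Coordination through a new action: a short proof by dominance}}\\
\mbox{} \\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Castro extends a $2\times 2$ coordination game by giving a third action to one
player. Her main theorem states that, under four strict inequalities on the
payoffs, every interior solution of the replicator dynamics converges to the same
pure Nash equilibrium of the original game. We prove this theorem, under the same
hypotheses, by differentiating the logarithms of three ratios. The point is that
an inequality originally obtained from eigenvalues says, in the presence of the
others, that one action is strictly dominated by a mixed strategy. The proof uses
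no classification of equilibria, no linearization and no theorem on learning
dynamics. We also show that, when the other three inequalities hold, this one is
necessary for the conclusion.
\end{abstract}

\noindent {\em Keywords:} coordination game; replicator dynamics; strict dominance

\section{Introduction}\label{sec:intro}

Two players who agree on the best equilibrium may still fail to learn it. The
Stag Hunt, shown in the first two columns of Table~\ref{tb:game}, is the usual
example: under replicator dynamics, players who start close to hunting Hare end
up hunting Hare. Suppose now that the column player can also hunt Partridge, with
the payoffs in the third column. Then, from any interior initial condition, both
players learn to hunt Stag.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|}
 & Hare & Stag & Partridge \\
\hline
Hare & $5$, $5$ & $8$, $1$ & $2$, $10$ \\
\hline
Stag & $1$, $8$ & $10$, $10$ & $3$, $7$ \\
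\hline
\end{tabular}
\caption{The Stag Hunt of \cite{Castro}, with one choice of payoffs for the third
action. Each cell lists the payoff of the row player $A$, then that of the column
player $B$.}
\label{tb:game}
\end{table}

Why should an action that is eventually abandoned have this effect? In
Table~\ref{tb:game} no action dominates another. However, tossing a fair coin
between Stag and Partridge earns player $B$ strictly more than Hare, whatever
player $A$ does. Hence $B$ gives up Hare. After that, $A$ has no reason to hunt
Hare, and after that, $B$ has no reason to hunt Partridge. We show that this
reasoning accounts for the whole of the main theorem of Castro
\cite[Theorem 3.1]{Castro}, which gives convergence under three comparisons of
payoffs, called Assumption (A), and a quadratic inequality $Q<0$.

The argument in \cite{Castro} proceeds by excluding other limit
sets.\footnote{All references to \cite{Castro} are to the arXiv version.} It lists
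the equilibria and computes their Jacobian matrices, which is where $Q$ appears.
It then calls on the theorem of Sela \cite{Sela} on fictitious play in
$2\times 3$ games and on the results of Hofbauer {\em et al.} \cite{HSV} on
time-averages, and finally passes from time-averages to the solutions themselves.
This route is delicate, since the hypotheses allow the boundary of the state
space to carry a continuum of periodic orbits and a heteroclinic cycle.

That replicator dynamics eliminates strictly dominated actions goes back to Akin
\cite{Akin}. Nachbar \cite{Nachbar} treats iterated domination by pure strategies,
Samuelson and Zhang \cite{SZ} allow the dominating strategies to be mixed, and
Hofbauer and Weibull \cite{HW} enlarge the class of dynamics. Viossat
\cite[Propositions 1 and 4]{Viossat} gives a unified account. Our use of
logarithms of ratios, with one action removed at a time, comes from this
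literature.

More recently, Biggar and Shames \cite{BS} identify the sink chain components of
the replicator dynamics in $2\times 3$ games without payoff ties, which does not
settle the fate of every interior solution. Hirota \cite{Hirota} constructs subsets
of the basin of attraction of a strict equilibrium by combining a comparison
system with elimination by pure strategies.

\bigbreak

The contribution of the present article is to recognize $Q<0$ as a condition for
domination by a mixed strategy, so that the games in Castro's theorem are
dominance solvable. We are not aware of an earlier statement of this fact. Once it
is noticed, the theorem becomes an instance of the result of Samuelson and Zhang
\cite{SZ}. We do not invoke that result, since three explicit identities give a
complete proof in a few lines, with exponential convergence at no extra cost.

The next section describes the game and its dynamics. Section~\ref{sec:proof}
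contains the theorem, its proof and two examples, and Section~\ref{sec:conclusion}
concludes. The appendix, on which the proof does not depend, shows that $Q<0$
cannot be relaxed under Assumption (A).

\section{The extended coordination game}\label{sec:game}

Player $A$ has actions $A_1,A_2$ and player $B$ has actions $B_1,B_2,B_3$, the
last being the new one. When $A_i$ meets $B_j$, their payoffs are $a_{ij}$ and
$b_{ij}$, respectively. Throughout, the game without $B_3$ is a coordination game,
that is,
\begin{equation}\label{eq:coord}
a_{11}>a_{21},\qquad a_{22}>a_{12},\qquad b_{11}>b_{12},\qquad b_{22}>b_{21}.
\end{equation}

Let $x$ be the probability of $A_1$ and $y_j$ that of $B_j$, so that
$y_3=1-y_1-y_2$. The expected payoff of $B_j$ is $\pi_j=b_{1j}x+b_{2j}(1-x)$, and
we write $\bar\pi=y_1\pi_1+y_2\pi_2+y_3\pi_3$. The replicator dynamics is
\begin{equation}\label{eq:ODE}
\left\{
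\begin{aligned}
\dot x &= x(1-x)\left[(a_{11}-a_{21})y_1+(a_{12}-a_{22})y_2+(a_{13}-a_{23})y_3\right],\\
\dot y_j &= y_j(\pi_j-\bar\pi),\qquad j=1,2,3,
\end{aligned}
\right.
\end{equation}
on the state space $S=\{(x,y_1,y_2):\ 0\le x\le 1,\ y_1,y_2,y_3\ge 0\}$.
Eliminating $y_3$ gives system (1) of \cite{Castro}. The equilibrium $(A_2,B_2)$
is the point where $x=y_1=y_3=0$.

Each of $x$, $1-x$, $y_1$, $y_2$, $y_3$ satisfies an equation $\dot z=g(t)z$ with
$g$ continuous, and so keeps its sign. Hence a solution that starts in the
interior of the compact set $S$ stays in the interior and is defined for all
$t\ge 0$.

\section{Coordinating by elimination}\label{sec:proof}

The hypotheses are those of \cite{Castro}.

\paragraph{Assumption (A)}
\begin{itemize}
\item[(A1)] $b_{22}>b_{23}$;
\item[(A2)] $b_{13}>b_{11}$;
\item[(A3)] $a_{23}>a_{13}$.
\end{itemize}
We abbreviate
$$
\alpha=b_{11}-b_{12},\qquad \beta=b_{13}-b_{11},\qquad
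\gamma=b_{22}-b_{21},\qquad \delta=b_{21}-b_{23}.
$$
By \eqref{eq:coord} and (A2) the first three are positive, while $\delta$ may have
any sign. In this notation Castro's quantity is
$$
Q=(b_{22}-b_{21})(b_{11}-b_{13})+(b_{11}-b_{12})(b_{21}-b_{23})
 =\alpha\delta-\beta\gamma,
$$
and the definition of $\pi_j$ gives
\begin{equation}\label{eq:diff}
\pi_1-\pi_2=\alpha x-\gamma(1-x),\qquad \pi_1-\pi_3=-\beta x+\delta(1-x).
\end{equation}

\begin{theorem}[Castro {\cite[Theorem 3.1]{Castro}}]\label{th:main}
Let the payoffs satisfy \eqref{eq:coord}, Assumption (A) and $Q<0$. Then every
solution of \eqref{eq:ODE} that starts in the interior of $S$ converges to
$(A_2,B_2)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $Q<0$ and $\alpha,\beta,\gamma>0$, we can fix $r>0$ with
$\delta/\gamma<r<\beta/\alpha$. By \eqref{eq:ODE} and \eqref{eq:diff}, an interior
solution satisfies
\begin{align}
\frac{d}{dt}\log\frac{y_1^{1+r}}{y_2^{\,r}\,y_3}
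  &=(r\alpha-\beta)\,x+(\delta-r\gamma)(1-x), \label{eq:first}\\
\frac{d}{dt}\log\frac{x}{1-x}
  &=(a_{11}-a_{21})\,y_1+(a_{12}-a_{22})\,y_2+(a_{13}-a_{23})\,y_3, \label{eq:second}\\
\frac{d}{dt}\log\frac{y_3}{y_2}
  &=(b_{13}-b_{12})\,x+(b_{23}-b_{22})(1-x). \label{eq:third}
\end{align}
Each right-hand side is a weighted average of constant coefficients. If the total
weight on the negative coefficients tends to $1$, then this average eventually
stays below a negative constant. The ratio on the left then tends to $0$
exponentially, and so does its numerator, because its denominator is at most $1$.

In \eqref{eq:first} both coefficients are negative, by the choice of $r$. Hence
$y_1\to 0$.

In \eqref{eq:second} the last two coefficients are negative, by \eqref{eq:coord}
and (A3), and their total weight is $1-y_1\to 1$. Hence $x\to 0$.

In \eqref{eq:third} the last coefficient is negative, by (A1), and its weight is
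$1-x\to 1$. Hence $y_3\to 0$.
\end{proof}

The two inequalities that define $r$ can be rewritten as
$$
\frac{r\,b_{i2}+b_{i3}}{1+r}>b_{i1},\qquad i=1,2.
$$
They say that playing $B_2$ and $B_3$ in the proportion $r:1$ strictly dominates
$B_1$. Conversely, \eqref{eq:diff} shows that
\begin{equation}\label{eq:p}
\pi_1=\pi_2\quad\mbox{and}\quad \pi_1-\pi_3=\frac{Q}{\alpha+\gamma}
\qquad\mbox{at}\quad x=p:=\frac{\gamma}{\alpha+\gamma}.
\end{equation}
If $Q\ge 0$, then $B_1$ is a best reply to $p$ and cannot be strictly dominated.
Thus, given \eqref{eq:coord} and (A2), we have $Q<0$ exactly when $B_1$ is strictly
dominated.

\subsection{Two examples}\label{subsec:examples}

We return to the two games used in \cite{Castro}, choosing the new payoffs so that
no pure action dominates another.

\paragraph{Stag Hunt:}
In Table~\ref{tb:game} we have $(\alpha,\beta,\gamma,\delta)=(4,5,2,1)$ and $Q=-6$.
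The fair coin of the introduction is $r=1$. The right-hand sides of
\eqref{eq:first}--\eqref{eq:third} become
$$
-1,\qquad 4y_1-2y_2-y_3,\qquad 12x-3.
$$
So $y_1^2/(y_2y_3)$ is a constant multiple of $e^{-t}$, the ratio $x/(1-x)$
decreases once $y_1<1/5$, and $y_3/y_2$ decreases once $x<1/4$.

Lowering $b_{13}$ from $10$ to $6$ preserves each player's ranking of replies to
every pure action of the opponent, but gives $Q=2$. By
Proposition~\ref{prop:sharp}, some interior solutions then fail to converge to
(Stag, Stag). These rankings alone therefore do not decide whether all interior
solutions converge to it.

\paragraph{Battle of the Sexes:}
The payoffs are $(10,7)$ if both players choose Football, which is the first
action, $(7,10)$ if both choose Opera, and $(0,0)$ if they differ. Let player $B$
also have Cinema, with $b_{13}=16$, $b_{23}=-8$ and any $a_{23}>a_{13}$. Then
$(\alpha,\beta,\gamma,\delta)=(7,9,10,8)$ and $Q=-34$. Again $r=1$ works, the
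right-hand side of \eqref{eq:first} being $-2$, and all interior solutions converge
to (Opera, Opera).

\section{Concluding remarks}\label{sec:conclusion}

The proof gives each hypothesis on the new action a single task. Together, (A2)
and $Q<0$ remove $B_1$. Then (A3) removes $A_1$, and (A1) removes the new action
itself. Nothing needs to be known about the flow on the boundary of $S$, and no
distinction is made according to the sign of $b_{21}-b_{23}$, although this sign
decides whether the face $y_2=0$ carries cycles.

The proof also explains how an action can matter while going unused in the limit.
Mixed with $B_2$, the new action makes $B_1$ a bad choice against every behaviour
of player $A$. This comparison holds however small $y_3$ becomes.

\appendix

\section{Necessity of the condition on $Q$}\label{app:sharp}

Here, and only here, we use the stable manifold theorem
\cite[Section 2.7]{Perko}: if the Jacobian matrix of a $C^1$ vector field at an
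equilibrium has no eigenvalue with zero real part, then there is a $C^1$ manifold
through the equilibrium, whose tangent space there is the stable subspace, such
that all solutions starting on it converge to the equilibrium.

\begin{proposition}\label{prop:sharp}
Let the payoffs satisfy \eqref{eq:coord}, Assumption (A) and $Q\ge 0$. Then some
solution of \eqref{eq:ODE} in the interior of $S$ does not converge to $(A_2,B_2)$.
\end{proposition}

\begin{proof}
Suppose first that $Q=0$. By \eqref{eq:p}, we have $\pi_1=\pi_2=\pi_3$ at
$x=p\in(0,1)$. The equation
$$
(a_{11}-a_{21})y_1=(a_{22}-a_{12})y_2+(a_{23}-a_{13})y_3
$$
has positive coefficients, so it has a positive solution, which we scale to make
$y_1+y_2+y_3=1$. Together with $x=p$ this is an equilibrium in the interior of
$S$.\footnote{The absence of interior equilibria stated in
\cite[Lemma 2.1]{Castro} thus requires $Q\neq 0$ under Assumption (A). This does not
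affect the case $Q<0$.}

Suppose now that $Q>0$, and use the coordinates $(x,y_1,y_3)$. Put
$k=a_{11}-a_{21}+a_{22}-a_{12}>0$ and $q=(a_{22}-a_{12})/k\in(0,1)$. On the
invariant plane $y_3=0$, system \eqref{eq:ODE} reads
$$
\dot x=k\,x(1-x)(y_1-q),\qquad \dot y_1=(\alpha+\gamma)\,y_1(1-y_1)(x-p).
$$
At $E=(p,q,0)$ the Jacobian matrix of this planar system has zero diagonal and
positive off-diagonal entries, hence one positive and one negative eigenvalue. The
third eigenvalue at $E$ is $\pi_3-\bar\pi=-Q/(\alpha+\gamma)<0$, by \eqref{eq:p}.
So $E$ has a two-dimensional stable manifold. Its tangent plane at $E$ is not the
plane $y_3=0$, which contains the unstable direction. The manifold therefore
contains points with $y_3>0$ arbitrarily close to $E$. Such points, when close
enough to $E$, lie in the interior of $S$, and their solutions converge to
$E\neq(A_2,B_2)$.
\end{proof}

\end{document}
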